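# Usefulness of entangled inputs for the discrimination power of entanglement-breaking channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrimination power of a quantum channel is the best error exponent with which many uses of it convey a single bit. Entangling the inputs of different uses is known not to help if the channel is a measurement, or if it prepares states from a classical input. We ask how much it can help for a measurement followed by a preparation, that is, for a finite-dimensional entanglement-breaking channel, when sender and receiver share no entanglement. We prove three results.

(1) For every $k$ and $\epsilon>0$, some entanglement-breaking channel from dimension 3 to dimension 5 has Stein exponent at most $\epsilon$ per block when inputs are entangled within blocks of $k$ uses, and at least $1/\epsilon$ with blocks of $k+1$ uses. At any prescribed positive rate, the Hoeffding exponent of a similar channel jumps from finite to infinite.

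(2) If the Chernoff exponent of an entanglement-breaking channel with repeated inputs is at most $c$, then entangled inputs and classical feedback give at most $2c+\log d$, where $d$ is the output dimension. For every $c\ge10$, such a channel with $d=6$ reaches $2c-22$ without feedback.

(3) For unital qubit channels, entangled blocks of any fixed length improve neither the Stein nor the Chernoff exponent.

## I. Introduction

Binary hypothesis testing gives a basic measure of the quality of a noisy device: one feeds it one of two signals, many times, and asks how fast the probability of confusing them decays. If the same signal is repeated in every use, the answer is given by the quantum versions of Stein's lemma [1], the Chernoff bound [2] and the Hoeffding bound [3], optimized over pairs of inputs. The sender may, however, entangle the inputs of different uses.

Bennett, Fuchs and Smolin [4] showed that this lowers the error probability for two uses of a certain Pauli channel. Hirche *et al.* [5] studied the error exponents under the name of discrimination power. They proved that neither entangled inputs nor classical feedback improve these exponents when the channel is a measurement.

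Salek, Hayashi and Winter [6, Sec. VI] extended the notion to all channels. They showed that classical feedback is useless if the sender has no quantum memory. They also showed that no strategy beats repetition when the channel measures in an orthonormal basis and then prepares a state. The effect of entangled inputs on other channels was left undecided.

For general channels this effect can be extreme. Two uses may have orthogonal outputs although one use has none [7, 8], so that the Chernoff exponent becomes infinite. Duan [7] proved that this cannot happen for entanglement-breaking channels. These channels also have additive Holevo information, additive minimum output entropy and multiplicative output norms [9, 10]. Moreover, each of them is a channel of the kind treated in [5] followed by one of the kind treated in [6]. We therefore ask: *how much of the discrimination power of an entanglement-breaking channel can be hidden from inputs with little or no entanglement?*

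Several nearby non-additivity results concern other quantities. Entanglement with a reference system helps to distinguish two entanglement-breaking channels [11], and a Rényi information arising in entanglement-assisted communication can be strictly superadditive for such channels [12]. The relative entropy of two channels, again with a reference, is not additive [13], and its regularization is attained either at one copy or never [14]. For relative entropies *minimized* over sets of states, additivity can first fail at arbitrarily many copies [15]. In growing dimension, the quantum capacity can be invisible to any given number of uses [16], and the additivity gap of the Holevo information is unbounded [17].

We answer the question as follows. (i) In the Stein and Hoeffding settings, no finite block length gives any bound on the discrimination power of entanglement-breaking channels, even in fixed dimension. (ii) In the Chernoff setting, the largest possible gain for these channels is a factor of two, up to an additive term depending only on the output dimension. (iii) For unital qubit channels, which include the depolarizing and Pauli examples of [6], the Stein and Chernoff quantities are additive over tensor powers. All our separations come from one channel, which measures a qubit in the $X$ or $Z$ basis, and one input, the GHZ state.

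Section II formulates the problem and states the results. Section III introduces the basic channel. Section IV treats the asymmetric settings, Section V the symmetric one, and Section VI concludes. Two auxiliary lemmas and result (iii) are proved in the appendices.

## II. Discrimination power with entangled inputs

### A. Formulation

All systems are finite-dimensional and logarithms are to base 2. A channel $\mathcal M:A\to B$ is entanglement-breaking if and only if it has the form [18]
$$\mathcal M(\xi)=\sum_x \operatorname{Tr}(E_x\xi)\,F_x,\qquad E_x,F_x\ge0. \tag{1}$$
An *output* of $\mathcal M$ is a state $\mathcal M(\xi)$. Write $Q_\alpha(\rho\|\sigma)=\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}$ and $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. With $\rho,\sigma$ ranging over the outputs and $\alpha$ over $(0,1)$, set
$$D(\mathcal M)=\sup_{\rho,\sigma}D(\rho\|\sigma),\qquad C(\mathcal M)=\sup_{\rho,\sigma,\alpha}\bigl[-\log Q_\alpha(\rho\|\sigma)\bigr],$$
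$$B_e(r|\mathcal M)=\sup_{\rho,\sigma,\alpha}\frac{-\log Q_\alpha(\rho\|\sigma)-(1-\alpha)r}{\alpha}.$$

Alice wants to send one bit to Bob with $n$ uses of $\mathcal M$. They share no entanglement. Adapting the notation of [6], we consider three nested classes of strategies.

- In $\bar{\mathbb P}^0$, Alice repeats one input state, which depends on the bit.
- In $\bar{\mathbb P}$, she sends an arbitrary state on $A^{\otimes n}$, which depends on the bit.
- In $\bar{\mathbb A}^c$, both parties keep quantum memories. Between uses, Bob applies an instrument with finitely many outcomes and reports the outcome. Alice produces the next input from her memory by a channel that depends on the bit and on all reports.

In each class, Bob decides by a measurement on everything he holds. Let $P_e^{(n)}$ be the infimum of the average error probability in a class $\mathbb S$, and put $C^{\mathbb S}(\mathcal M)=\liminf_n-\frac1n\log P_e^{(n)}$.

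By [1–3], the quantities $D(\mathcal M)$, $C(\mathcal M)$ and $B_e(r|\mathcal M)$ are the Stein, Chernoff and Hoeffding exponents of $\bar{\mathbb P}^0$. If Alice repeats a state entangled across $k$ uses, the exponents per block are $D(\mathcal M^{\otimes k})$, $C(\mathcal M^{\otimes k})$ and $B_e(kr|\mathcal M^{\otimes k})$.

### B. Main results

**Theorem 1 (Stein and Hoeffding settings).** *Let $k\ge1$ be an integer.*

*(i) For every $\epsilon>0$ there is an entanglement-breaking channel $\mathcal M:\mathbb C^3\to\mathbb C^5$ with*
$$D(\mathcal M^{\otimes k})\le\epsilon,\qquad D(\mathcal M^{\otimes(k+1)})\ge1/\epsilon .$$

*(ii) For every $r>0$ there is an entanglement-breaking channel $\mathcal M:\mathbb C^3\to\mathbb C^4$ such that $B_e(jr|\mathcal M^{\otimes j})$ is finite for $1\le j\le k$ and infinite for $j=k+1$.*

**Theorem 2 (Chernoff setting).** *Every entanglement-breaking channel $\mathcal M:A\to B$ satisfies*
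$$C^{\bar{\mathbb P}}(\mathcal M)\le C^{\bar{\mathbb A}^c}(\mathcal M)\le2C(\mathcal M)+\log|B| .$$
*For every $c\ge10$ there is an entanglement-breaking channel $\mathcal M:\mathbb C^3\to\mathbb C^6$ with*
$$C(\mathcal M)\le c,\qquad C^{\bar{\mathbb P}}(\mathcal M)\ge2c-22 .$$

**Theorem 3 (Unital qubit channels).** *Let $\mathcal M$ be a unital qubit channel whose action on Bloch vectors has largest singular value $\lambda<1$. For all $n$,*
$$D(\mathcal M^{\otimes n})=n\lambda\log\frac{1+\lambda}{1-\lambda},\qquad C(\mathcal M^{\otimes n})=-\frac n2\log(1-\lambda^2).$$
*If the Choi matrix of $\mathcal M$ is positive definite, then also $C^{\bar{\mathbb P}}(\mathcal M)=C(\mathcal M)$.*

For $\lambda=1$, a single use already has two orthogonal outputs.

## III. A measure-and-prepare channel acting on GHZ states

### A. The channel

Let $e_1,\dots,e_4$ be an orthonormal basis of $\mathbb C^4$. To the qubit states $|0\rangle,|1\rangle,|+\rangle,|-\rangle$ we attach the vectors
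$$f_0=e_1+e_2+e_4,\qquad f_1=e_1-e_2+e_4,\qquad f_\pm=e_1\pm e_3-e_4 .$$
For $0<\eta\le\delta\le\frac12$, put $G=\operatorname{diag}(1,1,\delta,\eta)$ and $Z=3+\delta^2+2\eta^2\le4$. Define
$$\mathcal K(\xi)=\frac1Z\sum_{x\in\{0,1,+,-\}}\langle x|\xi|x\rangle\;G|f_x\rangle\langle f_x|G . \tag{2}$$
This map has the form (1). It preserves the trace because $\|Gf_0\|^2=\|Gf_1\|^2=2+\eta^2$ and $\|Gf_\pm\|^2=1+\delta^2+\eta^2$. We write
$$\tau=\mathcal K(I/2)=Z^{-1}\operatorname{diag}(2,1,\delta^2,2\eta^2),\qquad P=I-|e_4\rangle\langle e_4| .$$

**Lemma 4.** *Every output $\sigma$ of $\mathcal K$ satisfies $P\sigma P\ge\frac{\delta^2}{12}P$ and $\langle e_4|\sigma|e_4\rangle\le\eta^2$.*

*Proof.* The second quantity equals $2\eta^2/Z$. For the first claim, let $\xi_X,\xi_Z$ be the Bloch components of the input, so that $\xi_X^2+\xi_Z^2\le1$. For $v=(v_1,v_2,v_3,0)$,
$$\sum_x\langle x|\xi|x\rangle|\langle f_x|v\rangle|^2=2|v_1|^2+|v_2|^2+|v_3|^2+2\operatorname{Re}\bigl[\bar v_1(\xi_Zv_2+\xi_Xv_3)\bigr].$$
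The last term has modulus at most $\frac32|v_1|^2+\frac23(|v_2|^2+|v_3|^2)$, so the sum is at least $\frac13\|v\|^2$. Now replace $v$ by $Gv$, and use $\|Gv\|\ge\delta\|v\|$ and $Z\le4$. ∎

### B. The kernel of the GHZ output

For $\eta\ll\delta$, Lemma 4 forces the kernel of a single output to point almost along $e_4$, a direction that all outputs nearly avoid. For $n$ uses, we now show that the kernel can almost contain $e_3^{\otimes n}$ once $(3\delta)^n\ll\eta$.

Let $\Gamma_n^\pm$ be the projector onto $(|0\rangle^{\otimes n}\pm|1\rangle^{\otimes n})/\sqrt2$. Let $\Pi_n^\pm$ be the projector onto the support of $\mathcal K^{\otimes n}(\Gamma_n^\pm)$.

**Proposition 5.** *For all $n\ge1$,*
$$\|\Pi_n^\pm\,e_3^{\otimes n}\|\le(3\delta)^n/\eta .$$

*Proof.* Call a string $\vec x\in\{0,1,+,-\}^n$ *possible* if $\langle\vec x|\Gamma_n^\pm|\vec x\rangle>0$. The support is spanned by the vectors $G^{\otimes n}f_{\vec x}$ with $\vec x$ possible, where $f_{\vec x}=f_{x_1}\otimes\dots\otimes f_{x_n}$. A possible string does not contain both a 0 and a 1. If it contains neither, the product of its signs equals the sign in $\Gamma_n^\pm$.

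We use three vectors with the following inner products.

| | $f_0$ | $f_1$ | $f_+$ | $f_-$ |
|---|---|---|---|---|
| $v(t)=e_1+te_2$ | $1+t$ | $1-t$ | $1$ | $1$ |
| $u=\frac14(e_1+2e_2+e_4)$ | $1$ | $0$ | $0$ | $0$ |
| $e_3$ | $0$ | $0$ | $1$ | $-1$ |

Set
$$w=v(1)^{\otimes n}-\int_{-1}^1\sum_{i=1}^n v(t)^{\otimes(i-1)}\otimes u\otimes v(t)^{\otimes(n-i)}\,dt .$$
There are three kinds of possible strings.

- If $\vec x$ contains neither 0 nor 1, then $\langle w|f_{\vec x}\rangle=1$ and $\langle e_3^{\otimes n}|f_{\vec x}\rangle=\pm1$.
- If it contains $m\ge1$ zeros and no 1, then $\langle w|f_{\vec x}\rangle=2^m-\int_{-1}^1m(1+t)^{m-1}dt=0$.
- If it contains a 1 and no 0, both terms of $w$ are orthogonal to $f_{\vec x}$.

In the last two cases $\langle e_3^{\otimes n}|f_{\vec x}\rangle=0$ as well. Thus $e_3^{\otimes n}\mp w$ is orthogonal to $f_{\vec x}$ for every possible $\vec x$. Applying $\delta^n(G^{-1})^{\otimes n}$ to this vector, we obtain
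$$\Pi_n^\pm\bigl(e_3^{\otimes n}\mp\delta^n(G^{-1})^{\otimes n}w\bigr)=0 .$$

Each term of $w$ involves $e_4$ in at most one factor, so only one power of $1/\eta$ appears. Indeed, $G^{-1}v(t)=v(t)$ has norm at most $\sqrt2$, and $\|G^{-1}u\|\le1/(\sqrt2\,\eta)$. Hence
$$\|(G^{-1})^{\otimes n}w\|\le(n+1)2^{n/2}/\eta\le3^n/\eta,$$
which proves the claim. ∎

## IV. Separation at every block length in the asymmetric settings

### A. Blocks of length at most $k$

We need two lemmas, which are proved in Appendix A. The first is an instance of the usual conditioning argument for entanglement-breaking maps [9, 10].

**Lemma 6.** *Let $\Phi$ be a map of the form (1), not necessarily trace preserving, and let $H\ge0$. If $\Phi(\xi)\ge H$ for all states $\xi$, then $\Phi^{\otimes n}(\xi)\ge H^{\otimes n}$ for all states $\xi$ on $A^{\otimes n}$.*

**Lemma 7.** *Let $R$ be a projector, $0<a\le1$ and $b>0$. Let $\sigma$ be a state with $R\sigma R\ge aR$ and $\operatorname{Tr}\sigma(I-R)\le b$, and let $\Lambda_\sigma$ be its spectral projector for $[0,b]$. Then $\|\Lambda_\sigma R\|^2\le4b/a$. Moreover, $\operatorname{Tr}\rho\Lambda_\sigma\le9b/a$ for every state $\rho$ with $\operatorname{Tr}\rho(I-R)\le b$.*

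Fix $k$ and take $\eta^2=\delta^{2k+1}$. We add a third input level $|2\rangle$, which lets Alice populate $e_3$. For a qutrit input $\xi$, formula (2) depends only on the qubit block of $\xi$. Given $0<\mu\le\frac12$ and $0\le\theta\le\frac12$, define
$$\omega=(1-\mu)|e_3\rangle\langle e_3|+\mu\tau,$$
$$\mathcal L_\theta(\xi)=(1-\theta)\bigl[\mathcal K(\xi)+\langle2|\xi|2\rangle\,\omega\bigr]+\theta\,(\operatorname{Tr}\xi)\,\tau .$$
This is an entanglement-breaking channel $\mathbb C^3\to\mathbb C^4$.

Each output $\sigma$ of $\mathcal L_\theta$ is a mixture of $|e_3\rangle\langle e_3|$ and outputs of $\mathcal K$, the latter with total weight at least $\mu$. By Lemma 4 and the form of $\tau$,
$$P\sigma P\ge\frac{\mu\delta^2}{12}P,\qquad\langle e_4|\sigma|e_4\rangle\le\eta^2,\qquad\sigma\ge\frac{\theta\eta^2}4I. \tag{3}$$

Now let $1\le j\le k$, and put
$$R=P^{\otimes j},\qquad a=(\mu\delta^2/12)^k,\qquad b=k\eta^2 .$$
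Let $\sigma$ be any output of $\mathcal L_\theta^{\otimes j}$. Lemma 6, applied to $P\mathcal L_\theta(\cdot)P$ and to $\mathcal L_\theta$, gives
$$R\sigma R\ge aR,\qquad\sigma\ge(\theta\eta^2/4)^kI. \tag{4}$$
The marginals of $\sigma$ satisfy (3), so $\operatorname{Tr}\sigma(I-R)\le b$ by the union bound. By Lemma 7, any two outputs $\rho,\sigma$ of $\mathcal L_\theta^{\otimes j}$ therefore satisfy
$$\operatorname{Tr}\rho\Lambda_\sigma\le\kappa,\qquad\kappa:=9b/a=9k(12/\mu)^k\,\delta . \tag{5}$$
We always take $\delta$ so small that $\kappa<1$, and hence $b<1$.

In contrast, for $n=k+1$ Proposition 5 gives
$$\|\Pi_n^+e_3^{\otimes n}\|^2\le9^n\delta . \tag{6}$$

### B. Proof of Theorem 1(i)

Take $\mu=\frac12$ and $\theta=2^{-1/\delta}$, and let $\delta\to0$. Implied constants depend only on $k$.

For $j\le k$, split the spectrum of $\sigma$ at $b$. By (4) and (5), any two outputs of $\mathcal L_\theta^{\otimes j}$ satisfy
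$$D(\rho\|\sigma)\le-\operatorname{Tr}\rho\log\sigma\le\log\frac1b+\kappa k\log\frac4{\theta\eta^2}=O\Bigl(\log\frac1\delta\Bigr). \tag{7}$$

For $n=k+1$, choose
$$\rho=\mathcal L_\theta(|2\rangle\langle2|)^{\otimes n},\qquad\sigma=\mathcal L_\theta^{\otimes n}(\Gamma_n^+),\qquad T=I-\Pi_n^+ .$$
Since $\rho\ge4^{-n}|e_3\rangle\langle e_3|^{\otimes n}$, inequality (6) gives $\operatorname{Tr}\rho T\ge4^{-n}(1-9^n\delta)$. The state $\sigma$ equals $(1-\theta)^n\mathcal K^{\otimes n}(\Gamma_n^+)$ plus a positive operator of trace at most $n\theta$, so $\operatorname{Tr}\sigma T\le n\theta$. Data processing under the test $T$ yields
$$D(\rho\|\sigma)\ge(\operatorname{Tr}\rho T)\log\frac1{\operatorname{Tr}\sigma T}-1=\Omega(1/\delta). \tag{8}$$

The bound (8) is exponentially larger than (7), so we can afford to dilute the channel by erasures. Let $s=(\log\frac1\delta)^{-2}$ and
$$\mathcal M(\xi)=s\,\mathcal L_\theta(\xi)\oplus(1-s)\operatorname{Tr}\xi ,$$
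an entanglement-breaking channel $\mathbb C^3\to\mathbb C^5$. An output of $\mathcal M^{\otimes m}$ is a direct sum over the sets $J$ of unerased positions. The summand for $J$ is $\mathcal L_\theta^{\otimes|J|}$ applied to the marginal of the input on $J$, with weight $s^{|J|}(1-s)^{m-|J|}$.

These weights do not depend on the input, so the relative entropy of two outputs is the weighted average over $J$. Thus
$$D(\mathcal M^{\otimes k})\le ks\cdot O\Bigl(\log\frac1\delta\Bigr)\to0,\qquad D(\mathcal M^{\otimes(k+1)})\ge s^{k+1}\,\Omega(1/\delta)\to\infty .\qquad∎$$

### C. Proof of Theorem 1(ii)

Let $\mathcal M=\mathcal L_0$ and $n=k+1$. Choose first $\mu$ and then $\delta$ so small that
$$n\mu+9^n\delta<2^{-nr},\qquad1-\kappa\ge2^{-r}.$$

Let $\rho,\sigma$ be outputs of $\mathcal M^{\otimes j}$ with $j\le k$. We have $\rho^\alpha\ge b^\alpha(I-\Lambda_\rho)$ and $\sigma^{1-\alpha}\ge\sigma$. So (5), with the two states exchanged, gives $Q_\alpha(\rho\|\sigma)\ge b^\alpha2^{-r}$. It follows that
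$$B_e(jr|\mathcal M^{\otimes j})\le\log(1/b)+jr<\infty .$$

For $n$ uses, take $\rho=\mathcal K^{\otimes n}(\Gamma_n^+)$ and $\sigma=\omega^{\otimes n}$. By (6),
$$\lim_{\alpha\to0}Q_\alpha(\rho\|\sigma)=\operatorname{Tr}\Pi_n^+\omega^{\otimes n}\le9^n\delta+n\mu<2^{-nr}.$$
Hence the numerator in the definition of $B_e(nr|\mathcal M^{\otimes n})$ stays bounded away from zero as $\alpha\to0$, and the supremum is infinite. ∎

**Remark 8.** The jump in part (i) cannot be made infinite. Suppose $\mathcal M$ is entanglement-breaking and $D(\mathcal M)<\infty$. Then all outputs have the same support projector $\Pi$, and by compactness they dominate $t\Pi$ for some $t>0$. Lemma 6 gives $D(\mathcal M^{\otimes n})\le n\log(1/t)$ for all $n$.

## V. The factor two in the symmetric setting

### A. Lower bound on the error under classical feedback

The next proposition makes Duan's zero-error result [7] quantitative and allows feedback.

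**Proposition 9.** *Let $\mathcal M$ be entanglement-breaking, and let $\gamma$ be the minimum of $\operatorname{Tr}\rho\sigma$ over pairs of its outputs. Every strategy in $\bar{\mathbb A}^c$ with $n$ uses has error probability $P_e\ge\gamma^n/4$.*

*Proof.* Bob may keep the environments of his operations. We can therefore assume that each of his instruments has one Kraus operator $K_l$ per outcome $l$. His final measurement counts as a last instrument.

For a record $h$ of outcomes, let $\rho_h$ and $\sigma_h$ be his unnormalized states under the two values of the bit. We follow the quantity
$$V=\sum_h\sqrt{\operatorname{Tr}\rho_h\sigma_h}=\sum_h\|\sqrt{\rho_h}\sqrt{\sigma_h}\|_2 .$$
Initially Bob holds nothing, and $V=1$.

An instrument replaces the term for $h$ by $\sum_l\|\sqrt{\rho_h}K_l^\dagger K_l\sqrt{\sigma_h}\|_2$. Since $\sum_lK_l^\dagger K_l=I$, the triangle inequality shows that $V$ does not decrease.

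Consider next a channel use. Given the bit and $h$, the joint state of Alice and Bob is separable, because local operations, classical messages and $\mathcal M$ all preserve separability. So the two states of the channel input and Bob's memory have the forms $\sum_i\xi_i\otimes\rho_{h,i}$ and $\sum_j\zeta_j\otimes\sigma_{h,j}$. Here $\xi_i,\zeta_j$ are states and $\rho_{h,i},\sigma_{h,j}\ge0$. After the use, the overlap of Bob's states is
$$\sum_{i,j}\operatorname{Tr}[\mathcal M(\xi_i)\mathcal M(\zeta_j)]\,\operatorname{Tr}[\rho_{h,i}\sigma_{h,j}]\ge\gamma\operatorname{Tr}\rho_h\sigma_h .$$
Thus $V\ge\gamma^{n/2}$ at the end of the protocol.

Let $p_h=\operatorname{Tr}\rho_h$ and $q_h=\operatorname{Tr}\sigma_h$ for the final records, which determine the decision. By the Cauchy–Schwarz inequality,
$$\gamma^n\le V^2\le\Bigl(\sum_h\sqrt{p_hq_h}\Bigr)^2\le2\sum_h\min(p_h,q_h)\le4P_e .\qquad∎$$

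Any two outputs satisfy
$$2^{-C(\mathcal M)}\le\operatorname{Tr}\sqrt\rho\sqrt\sigma\le\sqrt{|B|\operatorname{Tr}\rho\sigma}.$$
Hence $\gamma\ge2^{-2C(\mathcal M)}/|B|$, which proves the first assertion of Theorem 2.

### B. A channel that attains the factor two

Let $\delta=2^{9-c}\le\frac12$ and $\eta=\delta/10$. Extend $\mathbb C^4$ by two orthonormal vectors $e_+,e_-$, and define
$$\omega'=(1-\delta^2)|e_3\rangle\langle e_3|+\frac{\delta^2}2\sum_{y=\pm}|e_y\rangle\langle e_y| ,$$
$$\mathcal M(\xi)=\frac12\mathcal K(\xi)+\frac12\sum_{y=\pm}\langle y|\xi|y\rangle\,|e_y\rangle\langle e_y|+\langle2|\xi|2\rangle\,\omega' .$$
This is an entanglement-breaking channel $\mathbb C^3\to\mathbb C^6$. On a qubit input it tosses a fair coin, and then either applies $\mathcal K$ or reports an $X$ measurement.

*Repeated inputs.* We claim that $Q_\alpha\ge\delta/400$ for all pairs of outputs and all $\alpha\in(0,1)$. Every output is a mixture of $\omega'$ and an output for a qubit input, and $Q_\alpha$ is jointly concave [19]. Also, exchanging its arguments replaces $\alpha$ by $1-\alpha$. It therefore suffices to treat the pairs $(\sigma,\sigma')$ and $(\omega',\sigma)$, where $\sigma=\mathcal M(\xi)$ and $\sigma'=\mathcal M(\xi')$ come from qubit states.

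For the first pair, expand $\operatorname{Tr}\mathcal K(\xi)\mathcal K(\xi')$ and keep only the terms with $x\in\{0,1\}$ and $x'\in\{+,-\}$. For these terms $\langle f_x|G^2|f_{x'}\rangle=1-\eta^2$, so
$$Q_\alpha(\sigma\|\sigma')\ge\operatorname{Tr}\sigma\sigma'\ge\frac{(1-\eta^2)^2}{4Z^2}\ge\frac1{400}.$$

For the second pair, Lemma 4 lets us apply Lemma 7 to $\mathcal K(\xi)$ with $R=P$, $a=\delta^2/12$ and $b=\eta^2$. Since $4b/a<\frac12$, at least half the weight of $e_3$ lies on eigenvalues of $\mathcal K(\xi)$ above $\eta^2$. Therefore
$$\begin{aligned}Q_\alpha(\omega'\|\sigma)&\ge\frac12\langle e_3|\mathcal K(\xi)^{1-\alpha}|e_3\rangle+\frac{\delta^{2\alpha}}2\sum_{y=\pm}\langle y|\xi|y\rangle^{1-\alpha}\\&\ge\frac{\delta^{2(1-\alpha)}}{400}+\frac{\delta^{2\alpha}}2\ge\frac\delta{400}.\end{aligned}$$
This proves the claim, and $C(\mathcal M)\le\log(400/\delta)\le c$.

*Entangled inputs.* Alice sends either $\Gamma_n^+$ or $|2\rangle^{\otimes n}$. Bob first measures whether each output lies in $\mathbb C^4$, along $e_+$, or along $e_-$. Let $m$ be the number of outputs found in $\mathbb C^4$, and let $y$ be the product of the signs found elsewhere. He declares the GHZ state if $m=0$, or if the $m$ remaining systems pass the test $\Pi_m^y$.

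Measuring some qubits of a GHZ state in the $X$ basis leaves the others in a GHZ state, with its sign multiplied by the outcomes. So if Alice sent $\Gamma_n^+$ and $m\ge1$, the remaining systems are in the state $\mathcal K^{\otimes m}(\Gamma_m^y)$. Bob therefore never errs on this input.

If she sent $|2\rangle^{\otimes n}$, the remaining systems are in the state $e_3^{\otimes m}$. By Proposition 5, he errs with probability at most
$$\sum_{m=0}^n\binom nm\delta^{2(n-m)}\frac{(3\delta)^{2m}}{\eta^2}=\frac{(10\delta^2)^n}{\eta^2}.$$
Hence $C^{\bar{\mathbb P}}(\mathcal M)\ge2\log\frac1\delta-\log10\ge2c-22$. This completes the proof of Theorem 2. ∎

## VI. Conclusion

Measurements and classical-input channels gain no discrimination power from entangled inputs, but their compositions can gain a great deal. In the asymmetric settings, one more entangled use can raise the power by an arbitrary amount, at any block length and with a qutrit input. In the symmetric setting, the best exponent among entanglement-breaking channels $\mathbb C^3\to\mathbb C^6$ with $C(\mathcal M)\le c$ is $2c+O(1)$, with or without classical feedback. All states that reach the receiver in these examples are fully separable. The advantage comes from the position of their kernels.

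We do not know whether the term $\log|B|$ in Theorem 2 can be removed, or whether an unbounded Stein gap can occur with a qubit output. For unital qubit channels, we have not determined the Hoeffding exponent with entangled inputs, nor $C^{\bar{\mathbb P}}$ when the Choi matrix is singular.

## Appendix A: Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* We use induction on $n$. For a state $\xi$ on $A^{\otimes n}$ with first marginal $\xi^{A_1}$, put $\xi_x=\operatorname{Tr}_{A_1}[(E_x\otimes I)\xi]\ge0$. Then
$$\Phi^{\otimes n}(\xi)=\sum_xF_x\otimes\Phi^{\otimes(n-1)}(\xi_x)\ge\sum_x(\operatorname{Tr}\xi_x)\,F_x\otimes H^{\otimes(n-1)}.$$
The right side equals $\Phi(\xi^{A_1})\otimes H^{\otimes(n-1)}$, which dominates $H^{\otimes n}$. ∎

*Proof of Lemma 7.* For a unit vector $v$ in the range of $\Lambda_\sigma$,
$$\sqrt a\,\|Rv\|\le\|\sqrt\sigma Rv\|\le\|\sqrt\sigma v\|+\|\sqrt\sigma(I-R)v\|\le2\sqrt b .$$
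This is the first claim. The second follows from
$$\|\Lambda_\sigma\sqrt\rho\|_2\le\|\Lambda_\sigma R\|+\|(I-R)\sqrt\rho\|_2\le2\sqrt{b/a}+\sqrt b\le3\sqrt{b/a}.\qquad∎$$

## Appendix B: Proof of Theorem 3

Put $p=(1-\lambda)/2$ and $\beta=p(1-p)=(1-\lambda^2)/4$. Tensor powers of two outputs with opposite Bloch vectors of length $\lambda$ attain the stated values, so only the upper bounds need proof. We use two results of King [20, Theorem 1 and Lemma 4].

(a) Every output $\rho$ of $\mathcal M^{\otimes n}$ has entropy $S(\rho)\ge nh(p)$, where $h$ is the binary entropy.

(b) Let $\Psi_\lambda$ multiply the off-diagonal entries of a qubit state by $\lambda$. For any qubit state $\xi$, the channel $\mathcal M$ is a convex combination of channels $W_i\Psi_\lambda(U_i\cdot U_i^\dagger)W_i^\dagger$. Here $U_i,W_i$ are unitary, and each $U_i\xi U_i^\dagger$ has both diagonal entries equal to $\frac12$.

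*Two spectral bounds.* We show by induction that every output $\sigma$ of $\mathcal M^{\otimes n}$ is invertible and satisfies
$$\operatorname{Tr}\sigma^{-1}\le\beta^{-n},\qquad2^{-n}\log\det\sigma\ge\frac n2\log\beta. \tag{9}$$
The case $n=0$ is trivial. Applying (b) to the first marginal of the input shows that $\sigma$ is a mixture of states unitarily equivalent to
$$\sigma'=\frac12\begin{pmatrix}X&\lambda\sqrt X\,W\sqrt Y\\\lambda\sqrt Y\,W^\dagger\sqrt X&Y\end{pmatrix},$$
where $X,Y$ are outputs of $\mathcal M^{\otimes(n-1)}$ and $\|W\|\le1$. The two Schur complements of $\sigma'$ dominate $2\beta X$ and $2\beta Y$. Hence $\sigma'$ is invertible, and
$$\operatorname{Tr}\sigma'^{-1}\le\frac{\operatorname{Tr}X^{-1}+\operatorname{Tr}Y^{-1}}{2\beta},\qquad\det\sigma'\ge\beta^{2^{n-1}}\det X\det Y .$$
Convexity of the trace of the inverse and concavity of $\log\det$ now give (9).

*The two formulas.* Nonnegativity of $D(\rho\,\|\,\sigma^{-1}/\operatorname{Tr}\sigma^{-1})$, together with (a) and (9), gives
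$$D(\rho\|\sigma)\le\log\operatorname{Tr}\sigma^{-1}-2S(\rho)\le n\bigl(-\log\beta-2h(p)\bigr)=n\lambda\log\frac{1+\lambda}{1-\lambda}.$$
The arithmetic–geometric mean inequality for the positive eigenvalues of $\rho^\alpha\sigma^{1-\alpha}$ gives
$$Q_\alpha(\rho\|\sigma)\ge2^n\bigl[\det(\rho^\alpha\sigma^{1-\alpha})\bigr]^{2^{-n}}\ge2^n\beta^{n/2}=(1-\lambda^2)^{n/2}.$$

*Positive definite Choi matrix.* We combine a Lipschitz bound on the logarithm of the output, as used classically in [21], with the qubit Poincaré inequality [22]. Let $\mathcal R$ be the completely depolarizing qubit channel, and let $\mathcal R_i$ be its action on qubit $i$.

By assumption, there is $L>0$ such that $\mathcal M-2^{-L}\mathcal R$ and $2^L\mathcal R-\mathcal M$ are completely positive. Since $\mathcal R\circ\mathcal M=\mathcal R$, every output $\sigma$ of $\mathcal M^{\otimes n}$ obeys $2^{-L}\mathcal R_i(\sigma)\le\sigma\le2^L\mathcal R_i(\sigma)$. Operator monotonicity of the logarithm gives $\|\log\sigma-\log\mathcal R_i(\sigma)\|\le L$.

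The operator $\log\mathcal R_i(\sigma)$ acts trivially on qubit $i$. So in the Pauli expansion of $\log\sigma$, the squared coefficients of the terms acting nontrivially on qubit $i$ sum to at most $L^2$. Summing over $i$, a uniformly chosen eigenvalue of $\log\sigma$ has variance at most $nL^2$. By (9) and Chebyshev's inequality, at least three quarters of the eigenvalues of $\sigma$ are at least $t=\beta^{n/2}2^{-2L\sqrt n}$.

For two outputs $\rho,\sigma$, the corresponding spectral subspaces intersect in dimension at least $2^{n-1}$. Both states dominate $t$ times the projector onto this intersection. Every test $T$ therefore satisfies
$$\operatorname{Tr}\rho(I-T)+\operatorname{Tr}\sigma T\ge2^{n-1}t=\tfrac12(1-\lambda^2)^{n/2}\,2^{-2L\sqrt n},$$
so $C^{\bar{\mathbb P}}(\mathcal M)\le C(\mathcal M)$. ∎

## References

[1] F. Hiai and D. Petz, Commun. Math. Phys. 143, 99 (1991); T. Ogawa and H. Nagaoka, IEEE Trans. Inf. Theory 46, 2428 (2000).

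[2] K. M. R. Audenaert *et al.*, Phys. Rev. Lett. 98, 160501 (2007); M. Nussbaum and A. Szkoła, Ann. Statist. 37, 1040 (2009).

[3] M. Hayashi, Phys. Rev. A 76, 062301 (2007); H. Nagaoka, arXiv:quant-ph/0611289.

[4] C. H. Bennett, C. A. Fuchs and J. A. Smolin, Entanglement-enhanced classical communication on a noisy quantum channel, arXiv:quant-ph/9611006.

[5] C. Hirche, M. Hayashi, E. Bagan and J. Calsamiglia, Discrimination power of a quantum detector, Phys. Rev. Lett. 118, 160502 (2017).

[6] F. Salek, M. Hayashi and A. Winter, Usefulness of adaptive strategies in asymptotic quantum channel discrimination, arXiv:2011.06569.

[7] R. Duan, Super-activation of zero-error capacity of noisy quantum channels, arXiv:0906.2527.

[8] T. S. Cubitt, J. Chen and A. W. Harrow, Superactivation of the asymptotic zero-error classical capacity of a quantum channel, IEEE Trans. Inf. Theory 57, 8114 (2011).

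[9] P. W. Shor, Additivity of the classical capacity of entanglement-breaking quantum channels, J. Math. Phys. 43, 4334 (2002).

[10] C. King, Maximal $p$-norms of entanglement breaking channels, Quantum Inf. Comput. 3, 186 (2003).

[11] M. F. Sacchi, Entanglement can enhance the distinguishability of entanglement-breaking channels, arXiv:quant-ph/0505174.

[12] H.-C. Cheng and M. Berta, Superadditivity for entanglement-assisted communication, arXiv:2607.15151.

[13] K. Fang, O. Fawzi, R. Renner and D. Sutter, Chain rule for the quantum relative entropy, Phys. Rev. Lett. 124, 100501 (2020).

[14] Y. Xu and K. Fang, Finite attainment and efficient computation of regularized quantum channel relative entropy, arXiv:2611.02425.

[15] S. Beigi, R. Rubboli and M. Tomamichel, Additivity of quantum relative entropies as a single-copy criterion, arXiv:2507.05696.

[16] T. Cubitt, D. Elkouss, W. Matthews, M. Ozols, D. Pérez-García and S. Strelchuk, Unbounded number of channel uses may be required to detect quantum capacity, Nat. Commun. 6, 6739 (2015).

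[17] J. Wang, Unbounded Holevo additivity gaps in finite dimensions, arXiv:2609.18222.

[18] M. Horodecki, P. W. Shor and M. B. Ruskai, Entanglement breaking channels, Rev. Math. Phys. 15, 629 (2003).

[19] E. H. Lieb, Convex trace functions and the Wigner–Yanase–Dyson conjecture, Adv. Math. 11, 267 (1973).

[20] C. King, Additivity for unital qubit channels, arXiv:quant-ph/0103156.

[21] Y. Polyanskiy and S. Verdú, Empirical distribution of good channel codes with nonvanishing error probability, IEEE Trans. Inf. Theory 60, 5 (2014).

[22] A. Montanaro and T. J. Osborne, Quantum boolean functions, arXiv:0810.2435.
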